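\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ran}{ran}
\newcommand{\I}{\mathbf 1}
\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\Hs}{\mathsf H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\hH}{\widehat H_\alpha^\uparrow(\A|\B)}
\newcommand{\hD}{\widehat D_\alpha}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\ev}[1]{\langle e|#1|e\rangle}

\title{Sharp H\"older Continuity of Geometric R\'enyi Conditional Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

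\begin{abstract}
Cheng and Liu showed that the optimized Petz and sandwiched R\'enyi conditional entropies of order $\alpha\in[\frac12,1)$ share one sharp modulus of continuity $\Gamma_{\alpha,D}(\delta)$, which vanishes like $\delta^\alpha$ in the trace distance $\delta$. We show that this fails for the geometric (maximal) R\'enyi divergence, and we find what replaces it. For every $\alpha\in(0,1]$, the optimized geometric conditional entropy has the exact H\"older exponent $\beta=\alpha/(1+\alpha)$, already on two qubits. If the first system has dimension $d\geq2$, the conditioning system is unrestricted, and $D=d^2$, then its modulus equals $\Gamma_{\beta,D}(\delta)$ up to factors depending only on $\alpha$. The ratio tends to $1$ as $D\delta^\alpha\to\infty$ and to $(\kappa_\alpha/\alpha^\alpha)^{1/(1+\alpha)}$ as $D\delta^\alpha\to0$. Here $\kappa_\alpha$ is twice the uniform distance on $[0,\infty)$ from $(x-x^\alpha)/(1-\alpha)$, or $x\log x$ at $\alpha=1$, to the functions that are operator convex on $(-1,\infty)$. In particular, the optimized Belavkin--Staszewski conditional entropy has, up to absolute constants, the dimension-only modulus of the conditional max-entropy.
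\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Alicki--Fannes inequality and its refinement by Winter \cite{AF,Winter} control the change of the conditional entropy $H(\A|\B)$ by the trace distance and the dimension of $\A$ alone. The optimal form of this inequality is due to Berta, Costa Rico, Kossmann, Lami and Zeiss \cite{BCKLZ}. For R\'enyi orders below one, Jabbour and Datta settled the case of classical $\B$ \cite{JD}, and fully quantum estimates appeared in \cite{MD,BCGM}. Cheng and Liu \cite{CL} then proved that, for $\alpha\in[\frac12,1)$, the optimized Petz and sandwiched conditional entropies both have the sharp modulus
\begin{equation}\label{eq:Gamma}
\Gamma_{\alpha,D}(\delta):=\frac1{1-\alpha}\log\left[(1-\bar\delta)^\alpha+(D-1)^{1-\alpha}\bar\delta^{\,\alpha}\right],
\qquad \bar\delta:=\min\{\delta,1-D^{-1}\},
\end{equation}
where $D=d_\A\min\{d_\A,d_\B\}$.

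That two different divergences give the same answer suggests that \eqref{eq:Gamma} might hold for every reasonable quantum R\'enyi divergence, and Cheng and Liu propose studying other families \cite[Section~7.5]{CL}. The extreme test case is the geometric R\'enyi divergence, which is the largest quantum extension satisfying data processing \cite{Matsumoto,HM}. It is additive, its order-one member is the Belavkin--Staszewski (BS) relative entropy \cite{BS}, and the family is used to bound channel capacities \cite{FF}.

The closest earlier work on its continuity is by Bluhm, Capel, Gondolf and P\'erez-Hern\'andez \cite{BCGP}. They showed that the non-optimized BS conditional entropy is discontinuous, whereas the optimized one is continuous. Their BS estimates involve smallest eigenvalues or the total dimension. Capel and Costa Rico \cite{CC} gave bounds for the non-optimized R\'enyi quantities under lower bounds on the eigenvalues.

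We show that \eqref{eq:Gamma} fails for the optimized geometric conditional entropy at every order in $(0,1]$, and that it fails in the exponent. The correct modulus is described by the same formula at a different order:
\begin{equation}\label{eq:beta}
\beta:=\frac{\alpha}{1+\alpha},\qquad\text{that is,}\qquad \frac1\beta=\frac1\alpha+1 .
\end{equation}
Let $\omega_{\alpha,d}(\delta)$ be the modulus for $d_\A=d\ge2$ and arbitrary finite-dimensional $\B$, and let $D=d^2$. For fixed $\alpha$, the ratio of $\omega_{\alpha,d}(\delta)$ to $\Gamma_{\beta,D}(\delta)$ stays between two positive constants, and
\begin{equation}\label{eq:limits}
\frac{\omega_{\alpha,d}(\delta)}{\Gamma_{\beta,D}(\delta)}\longrightarrow
\begin{cases}
K_\alpha:=\left(\kappa_\alpha/\alpha^\alpha\right)^{1/(1+\alpha)}, & D\delta^\alpha\to0,\\[1mm]
1, & D\delta^\alpha\to\infty .
\end{cases}
\end{equation}
The number $\kappa_\alpha$ is the value of a scalar problem of best uniform approximation, stated in \eqref{eq:kappa}. We do not have a closed form for it. At order one, \eqref{eq:limits} gives
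\[
\omega_{1,d}(\delta)\sim2\sqrt{\kappa_1(d^2-1)\delta}\quad(\delta\downarrow0),\qquad 0.057<\kappa_1\le\tfrac14,
\]
in place of the von Neumann behavior $\delta\log(1/\delta)$.

The approximation problem arises as follows. A geometric divergence is computed by decomposing a state and a reference operator into common positive pieces, each carrying a likelihood ratio $x\ge0$. Removing an operator $\Delta\geq 0$ from the state, while adding $\Delta/t$ to the reference, amounts to appending one piece with the \emph{negative} ratio $-t$. Jensen's operator inequality tolerates this piece only if the generator of the divergence is first replaced by a function that is operator convex down to $-t$. The replacement costs about $(D-1)\kappa_\alpha t^\alpha$, and the enlarged reference costs $\delta/t$. Balancing the two gives \eqref{eq:beta}. Our main construction shows that this loss really occurs: it turns a dual certificate for the approximation problem into a pair of bipartite states.

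Section~\ref{sec:main} contains the statements and the basic tools. Section~\ref{sec:models} gives explicit examples, including the one on two qubits. The upper bounds are proved in Section~\ref{sec:upper} and the matching lower bound in Section~\ref{sec:lower}. Section~\ref{sec:discussion} estimates $\kappa_1$ and lists what remains open. Appendix~\ref{sec:technical} treats the approximation problem and its dual.

\section{Main results and elementary ingredients}\label{sec:main}

We work in finite dimensions, use natural logarithms, and write $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Throughout, $\alpha\in(0,1]$ is fixed, $\beta$ is given by \eqref{eq:beta}, and
\[
r:=\min\{d_\A,d_\B\},\qquad D:=d_\A r .
\]
For Hermitian $X$, for $N>0$, and for a function $g$ on the spectrum of $N^{-1/2}XN^{-1/2}$, put
\[
P_g(X,N):=N^{1/2}g\bigl(N^{-1/2}XN^{-1/2}\bigr)N^{1/2},\qquad S_g(X\|N):=\Tr P_g(X,N).
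\]
Let
\[
f(x):=\frac{x-x^\alpha}{1-\alpha},\qquad \Lambda(z):=\frac{\log[1+(1-\alpha)z]}{1-\alpha},
\]
with $f(x)=x\log x$ and $\Lambda(z)=z$ at $\alpha=1$. The geometric R\'enyi divergence of a state $\rho$ from $N>0$ is
\[
\hD(\rho\|N):=-\Lambda\bigl(-S_f(\rho\|N)\bigr).
\]
For $\alpha<1$ this equals $\frac1{\alpha-1}\log\Tr[N(N^{-1/2}\rho N^{-1/2})^\alpha]$, and for $\alpha=1$ it is the BS relative entropy. It satisfies $\hD(\rho\|kN)=\hD(\rho\|N)-\log k$. The optimized conditional entropy is
\[
\hH_\rho:=-\inf_{\eta_\B}\hD(\rho_{\A\B}\|\I_\A\otimes\eta_\B),
\]
where $\eta_\B$ runs over faithful states. No assumption is made on the rank of $\rho$.

\begin{theorem}[Exact H\"older exponent]\label{thm:exponent}
Let $\alpha\in(0,1]$.
\begin{enumerate}
\item[(i)] If $T(\rho_{\A\B},\sigma_{\A\B})\le\delta\le1$, then
\[
\bigl|\hH_\rho-\hH_\sigma\bigr|\le
\begin{cases}
8\,D^{1-\beta}\delta^\beta,& D\delta^\alpha\le1,\\
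\log(D\delta^\alpha)+6,& D\delta^\alpha\ge1 .
\end{cases}
\]
\item[(ii)] There are $c_0,\delta_0>0$, depending only on $\alpha$, such that whenever $d_\A,d_\B\ge2$ and $0<\delta<\delta_0$, some states with $T(\rho,\sigma)\le\delta$ satisfy
$\hH_\rho-\hH_\sigma\ge c_0\delta^\beta$.
\end{enumerate}
\end{theorem}

Since $\beta<\alpha$, part (ii) rules out every constant multiple of \eqref{eq:Gamma}, and of its order-one limit, whatever value is assigned to the effective dimension.

Let $\cG$ be the cone of operator convex functions on $(-1,\infty)$. Write $\osc_Ju:=\sup_Ju-\inf_Ju$, and define
\begin{equation}\label{eq:kappa}
\boxed{\;\kappa_\alpha:=\inf_{g\in\cG}\osc_{[0,\infty)}(f-g)=2\inf_{g\in\cG}\,\sup_{x\ge0}|f(x)-g(x)| .\;}
\end{equation}
Let $\omega_{\alpha,d}(\delta)$ be the supremum of $|\hH_\rho-\hH_\sigma|$ over all systems $\B$ and all states with $d_\A=d$ and $T(\rho,\sigma)\le\delta$.

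\begin{theorem}[Sharp asymptotic modulus]\label{thm:sharp}
Fix $\alpha\in(0,1]$. Then $0<\kappa_\alpha\le2$. For $d\ge2$, $D=d^2$ and $\delta\in(0,1]$, both limits in \eqref{eq:limits} hold, with $d$ and $\delta$ allowed to vary together. Moreover, $\omega_{\alpha,d}(\delta)/\Gamma_{\beta,D}(\delta)$ lies between two positive constants that depend only on $\alpha$.
\end{theorem}

At $\alpha=1$ the comparison function is $\Gamma_{1/2,D}$, which by \cite{CL} is the modulus of the conditional max-entropy.

\subsection{Elementary ingredients}

The function $\Lambda$ is increasing, $\Lambda(z)\le z$, and $\Lambda(z)=z+O(z^2)$ near zero. The generator satisfies
\begin{equation}\label{eq:f}
f(0)=f(1)=0,\qquad f'(1)=1,\qquad f(x)\ge x-1,\qquad f(tx)=t^\alpha f(x)+f(t)x .
\end{equation}
It is operator convex on $[0,\infty)$, because
\begin{equation}\label{eq:integral}
f(x)=c_\alpha\int_0^\infty\left[\frac{x}{1+u}-\frac{x}{x+u}\right]u^{\alpha-1}\,du,
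\qquad c_\alpha:=\frac{\sin\pi\alpha}{\pi(1-\alpha)},\quad c_1:=1,
\end{equation}
and the bracket is operator convex on $(-u,\infty)$. Note that $c_\alpha\le\min\{1,2\alpha\}$. Removing the poles in $(-1,0)$ gives the function
\begin{equation}\label{eq:g0}
g^\circ(x):=f(x)+c_\alpha\int_0^1\frac{x}{x+u}\,u^{\alpha-1}\,du .
\end{equation}
By \eqref{eq:integral} it extends to an element of $\cG$, and $0\le g^\circ-f\le2$ on $[0,\infty)$. Thus $\kappa_\alpha\le2$.

For $g\in\cG$ and $t>0$ we use the rescaling $g_t(x):=t^\alpha g(x/t)+f(t)x/t$. It is operator convex on $(-t,\infty)$, and \eqref{eq:f} gives
\begin{equation}\label{eq:rescale}
(f-g_t)(x)=t^\alpha(f-g)(x/t)\qquad(x\ge0).
\end{equation}

A \emph{decomposition} of $(X,N)$ is a finite family $(x_i,N_i)$ with $x_i\in\mathbb R$, $N_i\ge0$, $X=\sum_ix_iN_i$ and $N=\sum_iN_i$. With $x_i\ge0$ these are Matsumoto's reverse tests. The next three lemmas adapt his primal and dual descriptions of maximal divergences \cite{Matsumoto}.

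\begin{lemma}[Jensen's inequality]\label{lem:jensen}
Let $(x_i,N_i)$ decompose $(X,N)$ with $N>0$, and let $g$ be operator convex on an interval containing all $x_i$. Then $P_g(X,N)\le\sum_ig(x_i)N_i$. Every pair with $N>0$ has a \emph{canonical} decomposition, for which equality holds for all functions $g$. If $X\ge0$, its ratios $x_i$ are nonnegative.
\end{lemma}

\begin{proof}
Apply Jensen's operator inequality \cite{HP} to the operators $N^{-1/2}N_iN^{-1/2}$, which sum to $\I$. For the canonical decomposition, diagonalize $N^{-1/2}XN^{-1/2}=\sum_ix_i\proj i$ and take $N_i=N^{1/2}\proj iN^{1/2}$.
\end{proof}

In particular, $S_g(X\|N)$ is linear and order preserving in $g$. It is convenient to shift the entropy:
\[
h(\rho):=\hH_\rho+\log r=\sup_{N\in\cN}\bigl[-\hD(\rho\|N)\bigr],\qquad
\cN:=\{r\I_\A\otimes\eta_\B:\eta_\B\text{ a faithful state}\}.
\]
Every $N\in\cN$ has trace $D$.

\begin{lemma}[Lower bound on the entropy]\label{lem:primal}
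Let $(x_i,N_i)$ decompose $(\rho,N')$, where $\rho$ is a state and $x_i\ge0$. Put $q_i=\Tr N_i$ and $p_i=x_iq_i$, so that the classical R\'enyi divergence is $D_\alpha(p\|q)=-\Lambda(-\sum_if(x_i)q_i)$.
\begin{enumerate}
\item[(i)] If $N'\le\I_\A\otimes Z_\B$, then $\hH_\rho\ge-D_\alpha(p\|q)-\log\Tr Z$.
\item[(ii)] If $N'\le r\I_\A\otimes\eta_\B+E$ for a state $\eta_\B$ and $E\ge0$, then $h(\rho)\ge-D_\alpha(p\|q)-\log(1+\Tr E)$.
\end{enumerate}
Moreover, $h\ge0$ on all states.
\end{lemma}

\begin{proof}
In (i) we may assume $Z>0$, by adding $\varepsilon\I$ and letting $\varepsilon\downarrow0$. Append the piece $(0,\I\otimes Z-N')$, apply Lemma~\ref{lem:jensen}, and normalize $Z$. Part (ii) follows from the domination $E\le r\I_\A\otimes\Tr_\A E$ \cite{TH,CL}. Finally, $\rho\le r\I_\A\otimes\rho_\B$, so the single piece $(1,\rho)$ gives $h(\rho)\ge0$.
\end{proof}

\begin{lemma}[Upper bound on the entropy]\label{lem:dual}
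Let $P_{\A\B}\ge0$ with $\Tr_\A P=\I_\B/k$. Let $G$ be Hermitian, and suppose that $xG\le f(x)\I+P$ holds for all $x\ge0$ after compression to the support of a state $\sigma$. Then
\[
\hH_\sigma+\log k\le1-\Tr[G\sigma].
\]
\end{lemma}

\begin{proof}
Let $N=k\I_\A\otimes\eta_\B$ with $\eta_\B$ a faithful state, so that $\Tr[PN]=1$. In the canonical decomposition of $(\sigma,N)$, each $N_i$ with $x_i>0$ is supported in the support of $\sigma$. Hence $f(x_i)\Tr N_i\ge\Tr[(x_iG-P)N_i]$, and this is trivially true when $x_i=0$. Summing gives $-S_f(\sigma\|N)\le1-\Tr[G\sigma]$. Now use $\Lambda(z)\le z$.
\end{proof}

The scalar form of the hypothesis is supplied by the tangent to $f$ at $w^{1/\alpha}$, for $w>0$:
\begin{equation}\label{eq:tangent}
x\,[1-\ell(w)]\le f(x)+w,\qquad \ell(w):=\frac{w^{-s}-1}{s},\qquad s:=\frac{1-\alpha}{\alpha},
\end{equation}
with $\ell(w)=-\log w$ at $\alpha=1$.

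\section{Explicit violations of the Petz and sandwiched modulus}\label{sec:models}

\subsection{Transferring a model to a bipartite system}

Our examples are built on an abstract space with two distinguished operators. A projection $\Pi$ serves as the reference in Lemma~\ref{lem:primal}, and an operator $W$ serves as $P$ in Lemma~\ref{lem:dual}. The tensor product structure imposes almost no constraint on them.

\begin{lemma}[Embedding]\label{lem:embed}
Let $d_\A=d\ge2$. On a Hilbert space $\Hs$, let $\Pi$ be a projection of rank $d^2$, and let $0\le W\le\I$ satisfy $\Tr[\Pi W]=1$. Put $\B=\mathbb C^d\otimes\Hs$ and $P=\proj\Phi\otimes\I_\Hs$, where $\Phi$ is maximally entangled on $\A\otimes\mathbb C^d$. Then there are an isometry $U:\Hs\to\A\B$ and a state $\eta_\B$ such that
\[
U\Pi U^\dagger=d\,\I_\A\otimes\eta_\B,\qquad U^\dagger PU=W .
\]
\end{lemma}

\begin{proof}
Choose an orthonormal basis $(v_i)_{i\le d^2}$ of $\ran\Pi$ with $\langle v_i|W|v_j\rangle=w_i\delta_{ij}$. Then $\sum_iw_i=1$. Choose unitaries $U_i$ on $\mathbb C^d$ with $\Tr[U_i^\dagger U_j]=d\,\delta_{ij}$. The map $J=\sum_j\sqrt{w_j}\,U_j\otimes|v_j\rangle$ is an isometry from $\mathbb C^d$ into $\B$. The vectors $\Psi_i=(\I_\A\otimes JU_i^\dagger)\Phi$ form an orthonormal basis of $\A\otimes\ran J$, and $P\Psi_i=\sqrt{w_i}\,\Phi\otimes v_i$.

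Thus $(W^{1/2}v_i)_i$ and $(P\Psi_i)_i$ have the same Gram matrix, as do $((\I-W)^{1/2}v_i)_i$ and $((\I-P)\Psi_i)_i$. Both $\ran P$ and $\ker P$ have dimension at least $\dim\Hs$. The two correspondences therefore extend to isometries $V_1:\Hs\to\ran P$ and $V_0:\Hs\to\ker P$. Set $U=V_1W^{1/2}+V_0(\I-W)^{1/2}$. Then $U^\dagger U=\I$, $U^\dagger PU=W$ and $Uv_i=\Psi_i$, so we can take $\eta_\B=JJ^\dagger/d$.
\end{proof}

Here $r=d$, $D=d^2$ and $\Tr_\A P=\I_\B/d$. We identify operators on $\Hs$ with their images under $U$. Lemma~\ref{lem:primal}(ii) then applies whenever $N'\le\Pi+E$. Lemma~\ref{lem:dual} gives $h(\sigma)\le1-\Tr[G\sigma]$ whenever $xG\le f(x)\I+W$ on the support of $\sigma$ for all $x\geq0$.

\subsection{A two-level model}

Let
\[
\Hs=\mathbb C\oplus(\mathbb C^2)^{\oplus n},\qquad \Pi=1\oplus\proj0^{\oplus n},\qquad W=1\oplus\proj1^{\oplus n}.
\]
With $n=d^2-1$, this has the multiplicities $1$ and $D-1$ of the isotropic model of \cite{CL}, but each of the $D-1$ directions now has room to tilt. Let $\psi_c$ be the projection onto $\sqrt{1-c}\,|0\rangle+\sqrt c\,|1\rangle$. Given $p\in(0,1]$, $\lambda\in(0,1)$ and $b\in(0,\frac12]$, define $c\in(0,b)$ by $c(1-c)=\lambda^2b(1-b)$. Then $\lambda^2b/2\le c\le\lambda^2b$. Put
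\begin{equation}\label{eq:pair}
\sigma=(1-p)\oplus\Bigl(\frac pn\,\psi_c\Bigr)^{\oplus n},\qquad
\rho=(1-p)\oplus\Bigl(\frac pn\bigl[(1-\lambda)\psi_0+\lambda\psi_b\bigr]\Bigr)^{\oplus n}.
\end{equation}
The off-diagonal entries agree, so $T(\rho,\sigma)=p(\lambda b-c)\le pb$.

On the support of $\sigma$, the operator $W$ compresses to $\mathrm{diag}(1,c,\dots,c)$. By \eqref{eq:tangent} we may take $G=\mathrm{diag}(1,1-\ell(c),\dots,1-\ell(c))$ there, which gives
\begin{equation}\label{eq:model-sigma}
h(\sigma)\le p\,\ell(c)\le p\,\ell(\lambda^2b/2).
\end{equation}
For $y>0$ and $q=(2+b/y)^{-1}$ we have $q\psi_b\le\mathrm{diag}(\frac12,y)$, and hence $\frac12\psi_0+q\psi_b\le\mathrm{diag}(1,y)$. Use the three pieces $1\oplus0$, $0\oplus(\frac12\psi_0)^{\oplus n}$ and $0\oplus(q\psi_b)^{\oplus n}$ in Lemma~\ref{lem:primal}. This gives
\begin{equation}\label{eq:model-rho}
h(\rho)\ge-D_\alpha\Bigl(\bigl(1-p,(1-\lambda)p,\lambda p\bigr)\Big\|\bigl(1,\tfrac n2,nq\bigr)\Bigr)-\log(1+ny).
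\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(ii)]
Take $n=1$, and embed $\Hs$ directly by sending its three basis vectors to $|00\rangle,|10\rangle,|01\rangle$. The operator $P=\proj0_\A\otimes\I_\B$ compresses to $W$ and has $\Tr_\A P=\I_\B$. Also, $1\oplus\mathrm{diag}(1,y)\le\I_\A\otimes(\proj0+y\proj1)$. By Lemmas~\ref{lem:primal}(i) and~\ref{lem:dual}, the bounds \eqref{eq:model-sigma} and \eqref{eq:model-rho} hold with $\hH$ in place of $h$.

Set $\lambda=\frac12$, $b=Lp^\alpha$ and $y=p$, and let $p\downarrow0$ with $L$ fixed. For $\alpha<1$,
\begin{align*}
\hH_\sigma&\le s^{-1}(8/L)^sp^\alpha,\\
\hH_\rho&\ge\frac{\log[(1-p)^\alpha+p^\alpha/2]}{1-\alpha}-p=\frac{p^\alpha}{2(1-\alpha)}+o(p^\alpha).
\end{align*}
For large $L$ the difference is at least a positive multiple of $p^\alpha$. For $\alpha=1$ take $L=64$, so that $q=1/66$. Then
\[
\hH_\sigma\le p\log\frac1{8p},\qquad \hH_\rho\ge p\log\frac1{\sqrt{33}\,p}+O(p^2),
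\]
with the same conclusion. In both cases $T(\rho,\sigma)\le Lp^{1+\alpha}$. Choose $p=(\delta/L)^{1/(1+\alpha)}$.
\end{proof}

\begin{proposition}[Large dimensions]\label{prop:large}
With $D=d^2$, we have $\omega_{\alpha,d}(\delta)\ge(1-o(1))\log(D\delta^\alpha)$ as $D\delta^\alpha\to\infty$.
\end{proposition}

\begin{proof}
Take $n=D-1$, $p=\delta^{1-\alpha}$, $b=\delta^\alpha/2$ and $y=1/n$, so that $T(\rho,\sigma)\le\delta$. For $\alpha<1$ let $\lambda=\frac12$. Then $h(\sigma)\le16^s/s$, while the middle entry of \eqref{eq:model-rho} alone gives
\[
h(\rho)\ge\frac{\log[(p/2)^\alpha(n/2)^{1-\alpha}]}{1-\alpha}-\log2=\log(n\delta^\alpha)-O(1).
\]
For $\alpha=1$ and $n\delta\ge4$ we have $nq\ge1/\delta$, so
\[
h(\rho)\ge(1-\lambda)\log\frac n2+\lambda\log\frac1\delta-\log2,\qquad h(\sigma)\le\log\frac4{\lambda^2\delta}.
\]
The difference is at least $(1-\lambda)\log(n\delta)-\log(16/\lambda^2)$, and $\lambda>0$ is arbitrary.
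\end{proof}

\section{Proof of the continuity bounds}\label{sec:upper}

Let $T(\rho,\sigma)\le\delta$ with $\delta>0$. By symmetry it is enough to bound $h(\rho)-h(\sigma)$. As in \cite{AF,Winter}, we start from the Jordan decomposition $\rho-\sigma=\Delta_+-\Delta_-$. For $N\in\cN$ and $u,v>0$, put
\[
E:=\frac{\Delta_+}u+\frac{\Delta_-}v,\qquad N':=N+E .
\]
Append $(-u,\Delta_+/u)$ and $(v,\Delta_-/v)$ to the canonical decomposition of $(\rho,N)$. The result decomposes $(\sigma,N')$. For $g$ operator convex on an interval containing $[-u,\infty)$, Lemma~\ref{lem:jensen} therefore gives
\begin{equation}\label{eq:perturb}
\boxed{\;S_g(\sigma\|N')\le S_g(\rho\|N)+T(\rho,\sigma)\left[\frac{g(-u)}u+\frac{g(v)}v\right].\;}
\end{equation}

\begin{lemma}[Return to the entropy]\label{lem:convert}
If $\Tr E\le k$ and $S_f(\sigma\|N')\le S_f(\rho\|N)+\zeta$ with $\zeta\ge0$, then
\[
-\hD(\rho\|N)\le h(\sigma)+\log(1+k)+\zeta(1+k)^{\alpha-1}.
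\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:primal}(ii), applied to the canonical decomposition, gives $-\hD(\sigma\|N')\le h(\sigma)+\log(1+k)$. This settles $\alpha=1$. For $\alpha<1$, since $h(\sigma)\ge0$,
\[
e^{-(1-\alpha)\hD(\rho\|N)}\le e^{-(1-\alpha)\hD(\sigma\|N')}+(1-\alpha)\zeta
\le\bigl[(1+k)e^{h(\sigma)}\bigr]^{1-\alpha}\bigl[1+(1-\alpha)\zeta(1+k)^{\alpha-1}\bigr].
\]
Take logarithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(i)]
Use \eqref{eq:perturb} with $g=g^\circ_t$ and $u=v=t/2$. The linear terms cancel in the bracket, which equals
\[
2t^{\alpha-1}\bigl[g^\circ(-\tfrac12)+g^\circ(\tfrac12)\bigr]
=t^{\alpha-1}c_\alpha\int_1^\infty\frac{w^{\alpha-1}}{w^2-1/4}\,dw\le2t^{\alpha-1}.
\]
Write $z=\delta/t$, and suppose $z\le D$. Since $f\le g_t^\circ\le f+2t^\alpha$ on $[0,\infty)$,
\[
S_f(\sigma\|N')-S_f(\rho\|N)\le2Dt^\alpha+2zt^\alpha\le4\xi z^{-\alpha},\qquad \xi:=D\delta^\alpha .
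\]
Also $\Tr E\le4z$. Apply Lemma~\ref{lem:convert} and take the supremum over $N$:
\[
h(\rho)-h(\sigma)\le\log(1+4z)+4\xi z^{-\alpha}(1+4z)^{\alpha-1}.
\]
If $\xi\le1$, the choice $z=\xi^{1-\beta}=D^{1-\beta}\delta^\beta$ gives the bound $8z$. If $\xi\ge1$, the choice $z=\xi$ gives $\log(5\xi)+4$. Both choices satisfy $z\le D$.
\end{proof}

Replacing $g^\circ$ by a best approximant would charge the error $\kappa_\alpha t^\alpha$ to the whole trace $D$ of the reference. The sharp bound charges it only to $D-1$. To save the last unit, we reduce the error at ratios of order one, using the weight
\[
\chi(x):=\max\{x-f(x),0\}.
\]
This function is continuous and compactly supported on $[0,\infty)$, with $\chi(0)=0$ and $0\le\chi\le1$.

\begin{proposition}[Localized approximation]\label{prop:local}
Let $\kappa>\kappa_\alpha$ and $\varepsilon\in(0,1)$. There is $C>0$ such that, for every sufficiently small $t>0$, some operator convex function $\tilde g$ on $(-t,\infty)$ satisfies
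\begin{gather}
-\varepsilon\le t^{-\alpha}(f-\tilde g)\le\kappa(1-\chi)+\varepsilon\quad\text{on }[0,\infty),\label{eq:local1}\\
\frac{\tilde g(-u)}u+\frac{\tilde g(v)}v\le Ct^{\alpha-1}\quad\text{for }u=\frac t{1+\varepsilon},\ v=\frac t\varepsilon.\label{eq:local2}
\end{gather}
\end{proposition}

\noindent This is proved in Appendix~\ref{sec:local}.

\begin{proposition}[Sharp upper bound]\label{prop:upper}
Uniformly over all systems with $D\ge2$ and all states with $T(\rho,\sigma)\le\delta$,
\[
h(\rho)-h(\sigma)\le(1+\alpha)\bigl(K_\alpha+o(1)\bigr)(D-1)^{1-\beta}\delta^\beta\qquad\text{as }D\delta^\alpha\to0 .
\]
\end{proposition}

\begin{proof}
Fix $\kappa$ and $\varepsilon$ as in Proposition~\ref{prop:local}. Put $n=D-1$, and define $t$ by $\delta=\alpha\kappa nt^{1+\alpha}$. Then
\[
z:=\delta/t=\alpha\kappa nt^\alpha,\qquad nt^\alpha=(\alpha\kappa)^{-\beta}n^{1-\beta}\delta^\beta\to0 .
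\]
Because $h(\rho)\ge0$, the supremum defining $h(\rho)$ may be restricted to $N\in\cN$ with $S_f(\rho\|N)\le\varepsilon$. Take $u,v$ as in \eqref{eq:local2}, so that $\Tr E\le(1+2\varepsilon)z$. By \eqref{eq:perturb}, \eqref{eq:local1} and \eqref{eq:local2},
\begin{equation}\label{eq:fine}
S_f(\sigma\|N')-S_f(\rho\|N)\le t^\alpha\Bigl\{\kappa\bigl[\Tr N'-S_\chi(\sigma\|N')\bigr]+\varepsilon(D+\Tr N')+Cz\Bigr\}.
\end{equation}
Here $\Tr N'=D+o(1)$. Using only $\chi\ge0$ in \eqref{eq:fine}, we first get $S_f(\sigma\|N')\le\varepsilon+o(1)$. Since $\chi(x)\ge x-f(x)$, it follows that
\[
S_\chi(\sigma\|N')\ge1-S_f(\sigma\|N')\ge1-\varepsilon-o(1).
\]
As $D\le2n$, the right side of \eqref{eq:fine} is then at most $nt^\alpha[\kappa+(\kappa+4)\varepsilon+o(1)]$. Lemma~\ref{lem:convert} gives
\[
h(\rho)-h(\sigma)\le nt^\alpha\bigl[(1+\alpha)\kappa+(3\kappa+4)\varepsilon+o(1)\bigr].
\]
Let $\varepsilon\downarrow0$ and then $\kappa\downarrow\kappa_\alpha$, noting that $K_\alpha=\alpha^{-\beta}\kappa_\alpha^{1-\beta}$.
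\end{proof}

\section{Proof of the sharp lower bound}\label{sec:lower}

To reach $K_\alpha$, we replace the two-level blocks of \eqref{eq:pair} by blocks obtained from the dual of \eqref{eq:kappa}.

\begin{proposition}[Matrix certificate]\label{prop:certificate}
We have $\kappa_\alpha>0$. For every $0<\kappa<\kappa_\alpha$ there are a finite set $S\subset(0,\infty)$, a probability vector $\mu$ on $S$, a unit vector $e\in\mathbb C^S$, a number $\varepsilon>0$, and matrices
\[
Y>0,\qquad W_0>0,\qquad G_0=G_0^\dagger,\qquad \Delta,\ R,\ N_x\ge0\quad(x\in S)
\]
on $\mathbb C^S$ such that
\begin{gather}
\sum_xN_x=\I-\Delta,\qquad\sum_xxN_x+R=Y+\Delta,\qquad\ev{N_x}=\mu_x,\qquad\Delta e=Re=0,\label{eq:cert1}\\
xG_0+\varepsilon\I\le f(x)\proj e+W_0\qquad\text{for all }x\ge0,\label{eq:cert2}\\
\Tr[G_0Y]-\Tr W_0-\mu(f)>\kappa,\qquad\text{where }\mu(f):=\sum_x\mu_xf(x).\label{eq:cert3}
\end{gather}
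\end{proposition}

\noindent This is proved in Appendix~\ref{sec:certificate}. The certificate uses the functional $\ev{\cdot}$ where the divergence uses the trace. We convert one into the other by a congruence that shrinks $e^\perp$. The same congruence makes $\Delta$ small in trace norm.

\begin{proposition}[Sharp lower bound]\label{prop:lower}
For $d\ge2$ and $D=d^2$,
\[
\omega_{\alpha,d}(\delta)\ge(1+\alpha)\bigl(K_\alpha-o(1)\bigr)(D-1)^{1-\beta}\delta^\beta\qquad\text{as }D\delta^\alpha\to0 .
\]
\end{proposition}

\begin{proof}
Fix a certificate for some $0<\kappa<\kappa_\alpha$, and put
\[
w:=\ev{W_0},\qquad m:=\Tr[W_0\Delta],\qquad \bar y:=\ev Y=\sum_xx\mu_x .
\]
Let $n=D-1$, $t>0$ and $\theta=t^\alpha$. All asymptotic notation refers to $n\theta\to0$, with constants depending only on $\alpha$ and the certificate. In this limit $t\le\theta\to0$.

\emph{The states.} Define
\[
M:=(1-\theta w)\proj e+\theta W_0>0,\qquad V:=M^{1/2}.
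\]
Then $Ve$ is a unit vector. On $\Hs=\mathbb C\oplus(\mathbb C^S)^{\oplus n}$ put
\begin{align*}
\Pi&=1\oplus\bigl(V\proj eV\bigr)^{\oplus n},&
W&=(1-n\theta w)\oplus\bigl(\theta V^{-1}W_0V^{-1}\bigr)^{\oplus n},\\
\sigma&=(1-a)\oplus\bigl(tVYV\bigr)^{\oplus n},&
\rho&=(1-b)\oplus\bigl(tV(Y+\Delta)V\bigr)^{\oplus n},
\end{align*}
where $a=nt\Tr[MY]$ and $b=nt\Tr[M(Y+\Delta)]$ are $O(n\theta)$. The projection $\Pi$ has rank $D$, and $\Tr[\Pi W]=1$. Also $0\le W\le\I$, because $\theta W_0\le M$. So Lemma~\ref{lem:embed} applies. Since $\Delta e=0$,
\begin{equation}\label{eq:distance}
T(\rho,\sigma)=b-a=nt\theta m=nmt^{1+\alpha}.
\end{equation}

\emph{The entropy of $\rho$.} Use the piece $(1-b,1)$ on the first summand. In each block, use the pieces $(tx,VN_xV)$ for $x\in S$, together with $(1,tVRV)$. By \eqref{eq:cert1} they decompose $(\rho,\Pi+E)$, where
\[
E=0\oplus\bigl(V(\I-\Delta-\proj e+tR)V\bigr)^{\oplus n}.
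\]
The matrix $\I-\Delta\ge0$ fixes $e$. Hence $\I-\Delta-\proj e+tR$ is positive semidefinite and annihilates $e$, and
\[
\Tr E=n\theta(\Tr W_0-m-w)+o(n\theta).
\]
Next, $\Tr[MN_x]=\mu_x+O(\theta)$, $f(tx)=o(1)$ and $f(1)=0$. By \eqref{eq:f}, the sum $\sum_if(x_i)q_i$ in Lemma~\ref{lem:primal} is
\[
f(1-b)+n\sum_xf(tx)\Tr[MN_x]=-b+n\theta\mu(f)+nf(t)\bar y+o(n\theta).
\]
For $\alpha<1$ this is $O(n\theta)$, so applying $\Lambda$ introduces an error $o(n\theta)$. For $\alpha=1$, $\Lambda$ is the identity. In both cases
\begin{equation}\label{eq:hrho}
h(\rho)\ge b-nf(t)\bar y-n\theta\bigl[\mu(f)+\Tr W_0-m-w\bigr]+o(n\theta).
\end{equation}

\emph{The entropy of $\sigma$.} For small $\theta$ and all $x\ge0$, \eqref{eq:cert2} and $f\ge-1$ give
\begin{align}
f(x)M+W_0&=(1-\theta w)\bigl(f(x)\proj e+W_0\bigr)+\theta\bigl(w+f(x)\bigr)W_0\notag\\
&\ge(1-\theta w)(xG_0+\varepsilon\I)-\theta W_0\ \ge\ (1-\theta w)\,xG_0 .\label{eq:feasible}
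\end{align}
Define $G_1$ by $tVG_1V=f(t)M+\theta(1-\theta w)G_0$. By \eqref{eq:feasible} and \eqref{eq:f},
\[
tx\,VG_1V\le f(tx)M+\theta W_0\qquad(x\ge0).
\]
Together with \eqref{eq:tangent}, this shows that $G=[1-\ell(1-n\theta w)]\oplus G_1^{\oplus n}$ satisfies $xG\le f(x)\I+W$ for all $x\ge0$. We have $\ell(1-u)=u+O(u^2)$ and $\Tr[MY]=\bar y+O(\theta)$. Lemma~\ref{lem:dual} therefore gives
\begin{equation}\label{eq:hsigma}
h(\sigma)\le1-\Tr[G\sigma]=a+n\theta w-nf(t)\bar y-n\theta\Tr[G_0Y]+o(n\theta).
\end{equation}

\emph{The difference.} Subtract \eqref{eq:hsigma} from \eqref{eq:hrho}. The terms containing $f(t)$ and $w$ cancel. Since $b\ge a$, \eqref{eq:cert3} yields
\[
h(\rho)-h(\sigma)\ge n\theta\,\bigl(\kappa+m+o(1)\bigr).
\]
In particular $\rho\ne\sigma$, so $m>0$. Choose $t$ so that \eqref{eq:distance} equals $\delta$. Then $n\theta=m^{-\beta}n^{1-\beta}\delta^\beta$, which tends to zero with $D\delta^\alpha$. Whatever the value of $m$, the weighted arithmetic--geometric mean inequality gives
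\[
\frac{\kappa+m}{m^\beta}\ge\Bigl(\frac\kappa{1-\beta}\Bigr)^{1-\beta}\beta^{-\beta}=(1+\alpha)\,\alpha^{-\beta}\kappa^{1-\beta}.
\]
Let $\kappa\uparrow\kappa_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The bounds on $\kappa_\alpha$ come from \eqref{eq:g0} and Proposition~\ref{prop:certificate}. Put $\xi=D\delta^\alpha$ with $D=d^2$. The effective dimension of any pair with $d_\A=d$ is at most $D$.

As $\xi\to0$, \eqref{eq:Gamma} gives $\Gamma_{\beta,D}(\delta)\sim(1+\alpha)(D-1)^{1-\beta}\delta^\beta$. Propositions~\ref{prop:upper} and~\ref{prop:lower} then give the first limit. As $\xi\to\infty$, we have $\Gamma_{\beta,D}(\delta)=\log\xi+O(1)$, because $\delta/2\le\bar\delta\le\delta$. Theorem~\ref{thm:exponent}(i) and Proposition~\ref{prop:large} then give the second.

The two limits control the ratio for $\xi\le\xi_0$ and for $\xi\ge\xi_1$, where $\xi_0$ and $\xi_1$ depend only on $\alpha$. For $\xi_0\le\xi\le\xi_1$, both functions are bounded above, by Theorem~\ref{thm:exponent}(i) and \eqref{eq:Gamma}. Both are nondecreasing in $\delta$, so lowering $\delta$ until $\xi=\xi_0$ bounds them below by a positive constant.
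\end{proof}

\section{Discussion and outlook}\label{sec:discussion}

\subsection{The constant at order one}

Let $\alpha=1$. The function $g=g^\circ-x/(1+x)$ belongs to $\cG$, and
\[
g(x)-f(x)=x\log(1+1/x)-y,\qquad y:=\frac x{1+x}.
\]
This lies between $0$ and $\sqrt y-y\le\frac14$, so $\kappa_1\le\frac14$.

For a lower bound, let $\nu$ have masses $\frac{16}{25},\frac9{25}$ at $0,\frac12$, and let $\mu$ have masses $\frac{33}{35},\frac2{35}$ at $\frac1{10},\frac32$. Their means agree, and for $u\in[0,1]$,
\[
\int\frac{x^2}{1+ux}\,d(\nu-\mu)=-\frac{6\,(1-u)}{125\,(1+\frac u{10})(1+\frac u2)(1+\frac{3u}2)}\le0 .
\]
By the representation \eqref{eq:repr} below, $\nu(g)\le\mu(g)$ for all $g\in\cG$. Hence $\kappa_1\ge\nu(f)-\mu(f)>0.057$, and $0.23<K_1\le\frac12$.

\subsection{Small conditioning systems}

The exponent $\beta$ is attained as soon as $d_\A,d_\B\ge2$. The constructions behind \eqref{eq:limits} use $d_\B=O(d_\A^3)$, with a constant depending on the accuracy. For the Petz and sandwiched entropies, $d_\B=d_\A$ is already the worst case \cite{CL}. We do not know the optimal dimension dependence for the geometric entropy under that restriction.

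\subsection{Intermediate distances and higher orders}

When $D\delta^\alpha$ is of order one, Theorem~\ref{thm:sharp} determines the modulus only up to constant factors. An exact formula would in particular evaluate $\kappa_\alpha$. The geometric divergence also satisfies data processing for $1<\alpha\le2$, and we have not treated those orders.

\appendix

\section{Technical Lemmas}\label{sec:technical}

\subsection{Localizing the approximation error}\label{sec:local}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Choose $g^*\in\cG$ with $\osc_{[0,\infty)}(f-g^*)<\kappa$. For small $\tau>0$ put
\[
g:=\tau g^\circ+\frac{1-\tau}{\tau}\int_0^\tau g^*_{\exp(y)}\,dy+\text{constant}.
\]
Both $g$ and $g-\tau g^\circ$ belong to $\cG$. By \eqref{eq:rescale}, we can fix $\tau$ and the constant so that $\psi:=f-g$ satisfies $0\le\psi\le\kappa$. Moreover, $\psi$ is Lipschitz as a function of $\log x$. For the contribution of $g^\circ$ this follows from \eqref{eq:g0}. The other contribution is, in the variable $\log x$, the convolution of a bounded function with a compactly supported kernel of bounded variation.

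Since $\chi$ has compact support and $\chi(0)=0$, the functions $x\mapsto\chi(x)\psi(x/t)$, $t>0$, are uniformly bounded and equicontinuous, with support in a common compact interval. By the Arzel\`a--Ascoli theorem they form a totally bounded subset of
\[
\mathcal C:=\{\phi\in C[0,\infty]:\phi(0)=0\}.
\]
Consider the subspace of $\mathcal C$ formed by the functions
\[
\phi_j(x)=\int_0^\infty\frac x{x+w}\,j(w)\,dw,\qquad j\in C_c(0,\infty)\text{ real}.
\]
Its uniform closure contains $x/(x+w)$ for each $w>0$. Differentiating in $w$, we see that it contains $x/(1+x)^k$ for all $k\ge1$. These span the polynomials in $x/(1+x)$ without constant term, so the subspace is dense in $\mathcal C$.

There is therefore a \emph{finite} set $\mathcal J\subset C_c(0,\infty)$ such that, for each $t>0$, some $j\in\mathcal J$ satisfies $|\phi_j(x)-\chi(x)\psi(x/t)|\le\varepsilon$ for all $x\ge0$. With this $j$ put
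\[
\tilde g:=g_t+t^\alpha\phi_j .
\]
Then $t^{-\alpha}(f-\tilde g)$ is within $\varepsilon$ of $(1-\chi(x))\psi(x/t)$, which proves \eqref{eq:local1}.

Let $t$ be so small that every $j\in\mathcal J$ is supported in $[2t,\infty)$ and satisfies $t^\alpha j(w)\le\tau c_\alpha w^{\alpha-1}$. Up to a linear function, $\tau g_t^\circ+t^\alpha\phi_j$ equals
\[
\int_t^\infty\left[\frac x{1+w}-\frac x{x+w}\right]\bigl(\tau c_\alpha w^{\alpha-1}-t^\alpha j(w)\bigr)\,dw .
\]
This is operator convex on $(-t,\infty)$. So is $g_t-\tau g_t^\circ$, and hence so is $\tilde g$.

Finally, the contribution of $g_t$ to the left side of \eqref{eq:local2} is
\[
t^{\alpha-1}\Bigl[(1+\varepsilon)\,g\bigl(-\tfrac1{1+\varepsilon}\bigr)+\varepsilon\,g\bigl(\tfrac1\varepsilon\bigr)\Bigr].
\]
The contribution of $t^\alpha\phi_j$ is $O(t^\alpha)$, because $|\phi_j(x)|\le2|x|\int|j(w)|\,w^{-1}dw$ for $x\ge-t$.
\end{proof}

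\subsection{From the approximation problem to matrices}\label{sec:certificate}

By the standard integral representation of operator convex functions on a half-line \cite{FHR}, $\cG$ consists of the functions
\begin{equation}\label{eq:repr}
g(x)=a+bx+\int_{[0,1]}\frac{x^2}{1+ux}\,d\pi(u),
\end{equation}
with $a,b\in\mathbb R$ and $\pi$ a finite positive measure.

\begin{lemma}[Scalar certificate]\label{lem:scalar}
We have $\kappa_\alpha>0$. For $0<\kappa<\kappa_\alpha$, there are probability vectors $\mu,\nu$ on a finite set $S\subset(0,\infty)$ such that
\begin{equation}\label{eq:order}
\nu(g)\le\mu(g)\quad\text{for all }g\in\cG,\qquad\text{and}\qquad\nu(f)-\mu(f)>\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa_S=\inf_{g\in\cG}\osc_S(f-g)$, and let $\kappa^*\le\kappa_\alpha$ be its supremum over finite sets $S\subset(0,\infty)$. Take finite sets $S_k\supseteq\{1,2,3\}$ increasing to the positive rationals. Take $g^{(k)}\in\cG$ with $0\le f-g^{(k)}\le\kappa^*+1/k$ on $S_k$.

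On $[1,3]$ the second derivative of $x^2/(1+ux)$ is at least $1/32$. The bounded second differences $g^{(k)}(1)-2g^{(k)}(2)+g^{(k)}(3)$ therefore bound the masses of the measures in \eqref{eq:repr}. The coefficients $a,b$ are then bounded too. A subsequence converges pointwise to some $g\in\cG$, and by continuity $0\le f-g\le\kappa^*$ on $[0,\infty)$. Thus $\kappa^*=\kappa_\alpha$. This number is positive, since $g$ is differentiable at $0$ whereas $f'(0+)=-\infty$.

Choose $S$ with $\kappa_S>\kappa$. In $\mathbb R^S$, the open convex set $\{\phi:\osc_S(\phi-f)<\kappa_S\}$ is disjoint from the cone $\cG|_S$. Hence some nonzero linear functional is nonnegative on the former and nonpositive on the latter. It annihilates constants. After scaling it equals $\nu-\mu$, for probability vectors with disjoint supports. Evaluate it at $f$ minus $\kappa'$ times the indicator of the support of $\nu$, where $\kappa<\kappa'<\kappa_S$. This gives $\nu(f)-\mu(f)\ge\kappa'$.
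\end{proof}

The first step of the next proof realizes the order \eqref{eq:order} by matrices. It is a finite-dimensional relative of Ameur's theorem that Hilbert couples are exact Calder\'on couples \cite{Ameur}, and we prove it directly.

\begin{proof}[Proof of Proposition~\ref{prop:certificate}]
Take $S,\mu,\nu$ from Lemma~\ref{lem:scalar}, and put
\[
Y=\sum_{y\in S}y\proj y,\qquad e=\sum_{y\in S}\sqrt{\nu_y}\,|y\rangle .
\]

\emph{Construction of $N_x$, $\Delta$ and $R$.} Consider the linear map
\[
\bigl((N_x)_x,\Delta,R\bigr)\longmapsto\Bigl(\sum_xN_x+\Delta,\ \sum_xxN_x+R-\Delta,\ \bigl(\ev{N_x}\bigr)_x\Bigr)
\]
on tuples of positive semidefinite matrices. Only the zero tuple is sent to zero, so the image is a closed convex cone. Suppose that it misses $(\I,Y,\mu)$. Separation then gives Hermitian matrices $Z,F$ and real numbers $\gamma_x$ with
\[
Z\ge F\ge0,\qquad Z+xF\ge\gamma_x\proj e\quad(x\in S),\qquad\Tr[Z+FY]<\sum_x\gamma_x\mu_x .
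\]
Adding a small multiple of $\I$ to both $Z$ and $F$, we may assume $F>0$. For $x>-1$ let
\[
\varphi(x):=\ev{(Z+xF)^{-1}}^{-1}=\max\{\gamma:Z+xF\ge\gamma\proj e\}.
\]
We can write $1/\varphi(x)=\sum_kw_k/(x+t_k)$, where $w_k\ge0$ and the $t_k\ge1$ are the eigenvalues of $F^{-1/2}ZF^{-1/2}$. So $\varphi$ is positive and analytic on $(-1,\infty)$, and it maps the upper half-plane into itself. By L\"owner's theorem it is operator monotone on $(-1,\infty)$, and hence operator concave there \cite[Chapter~V]{Bhatia}. Thus $-\varphi\in\cG$, and \eqref{eq:order} gives
\[
\Tr[Z+FY]=\sum_y\langle y|Z+yF|y\rangle\ge\nu(\varphi)\ge\mu(\varphi)\ge\sum_x\gamma_x\mu_x ,
\]
a contradiction. This proves the first three identities in \eqref{eq:cert1}.

Since $\pm x\in\cG$, the vectors $\mu$ and $\nu$ have the same mean. Taking expectations in $e$ in the first two identities gives $\ev\Delta=0$ and then $\ev R=0$. Hence $\Delta e=Re=0$.

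\emph{Construction of $G_0$ and $W_0$.} The function $\Theta(X,N)=\ev{P_f(X,N)}$ is homogeneous of degree one. It is differentiable at $(Y,\I)$, because $Y>0$. Write its derivative there as $(X',N')\mapsto\Tr[G_0X']-\Tr[W_1N']$. Euler's identity gives
\[
\Tr[G_0Y]-\Tr W_1=\Theta(Y,\I)=\nu(f).
\]
For $x\ge0$, $Q\ge0$ and $\tau>0$, append $(x,\tau Q)$ to the canonical decomposition of $(Y,\I)$. By Lemma~\ref{lem:jensen},
\[
\Theta(Y+\tau xQ,\I+\tau Q)\le\Theta(Y,\I)+\tau f(x)\ev Q .
\]
Differentiating at $\tau=0$ shows that $xG_0\le f(x)\proj e+W_1$. The case $x=0$ gives $W_1\ge0$. Put $W_0=W_1+\varepsilon\I$. Then \eqref{eq:cert2} holds, and \eqref{eq:cert3} follows from \eqref{eq:order} for small $\varepsilon>0$.
\end{proof}

\end{document}
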